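\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{\textbf{Minimax bias of range-respecting capture-recapture estimators under degree-proportional Poisson sampling, and a weighted Chapman estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berchenko, White, Wejnert and Frost analysed a degree-weighted capture-recapture estimator that tolerates an arbitrary first list. We ask how far its bias can be reduced. We assume that the second stage includes individuals independently, with probabilities proportional to their degrees, and we allow every estimator that never falls below the size of the list. Suppose that at least $r$ recaptures would be expected if every listed person had the harmonic mean degree of the list, and at least $\lambda$ if every listed person had degree one. For fixed $\lambda$ and $r\to\infty$, the least worst-case relative bias is of order $r^{-k}$, where $k$ is the first odd integer with $\sum_{j\le k}(-\lambda)^j/j!\ge0$. The exception is when this sum is zero, and the order is then $r^{-k-1/2}$. Thus the exponent is a staircase, with jumps at $\lambda=1,\ 1.596\ldots,\ 2.180\ldots$ and so on. Away from the jumps we find the exact leading constant for estimators that are not tuned to $r$. It is attained by an explicit weighted version of Chapman's estimator, which uses a lower bound on $\lambda$. We also determine the logarithm of the least bias up to a constant factor for all $r\ge\lambda\ge1$.
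\end{abstract}

\section{Introduction}

The Lincoln-Petersen estimator overestimates the size of a population even when everyone is equally catchable. If the sampling fraction is small and $\rho$ recaptures are expected, its relative bias is about $1/\rho$. Chapman \cite{Chapman} removed nearly all of this by adding one to each count, which leaves a bias of at most $e^{-\rho}$ (see also \cite{Bailey}, and \cite{Zult} for an extension to more than two lists). The correction matters most when many estimates are summed or averaged, since this reduces the relative variance and leaves the relative bias in place.

In studies of hidden populations the second stage is often a respondent-driven sample (RDS) \cite{Heckathorn}, in which catchability is modelled as proportional to network degree. The first stage is then a list, such as the clients of a service, of which only the size is known. Berchenko, White, Wejnert and Frost \cite{BWWF} studied the estimator $\hat N_{adj}$ that weights respondents by their inverse degrees. For fixed sampling fractions they argued that it is consistent however the list was formed, and that its relative bias, given at least one recapture, tends to zero. Later work has treated its variance \cite{Fearon}, violations of its assumptions \cite{Chabata}, and estimators that use additional network information \cite{Khan}. We know of no counterpart to Chapman's estimator in this setting, and of no lower bound on the bias.

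The difficulty lies in estimating the reciprocal of a mean, and the closest earlier results come from Monte Carlo theory. Unbiased estimators of $1/\E Z$ can be built from products $\prod_i(1-wZ_i)$ when an unlimited stream of copies of $Z$ is available \cite{BCG,Moka}. Our estimator borrows these products. Jacob and Thiery \cite[Lemma 3.1]{JT} proved that no estimator of $1/\E Z$ is both nonnegative and unbiased for all positive $Z$. Their proof perturbs $Z$ by a rare large value, and our lower bound with exponent $1$ is a quantitative form of that argument. The bias of self-normalized weighted averages has also been reduced by Markov chain methods \cite{Cardoso,Deligiannidis}. None of these papers determines the least bias for a reciprocal with a given amount of data.

Here we determine it for the problem of \cite{BWWF}, assuming independent inclusions in the second stage and requiring only that the estimate be at least the size of the list. The answer depends on two numbers. One is the effective number of recaptures $\rho$, which governs the variance. The other is the number $\mu$ of recaptures that would be expected if everyone on the list had degree one. If $\mu$ may be below $1$, then no estimator improves on the order $1/\rho$ in the worst case. If $\mu$ is known to be at least $1.01$, the best order is $1/\rho^3$. Further jumps occur at the zeros of the Taylor polynomials of $e^{-x}$.

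Section 2.1 sets up the model and gives a first estimator, whose exact bias does not depend on who is on the list. Section 2.2 states the lower bounds and section 2.3 the matching upper bounds. In section 3 we evaluate $\mu$ for the sample sizes used in \cite{BWWF}, and section 4 discusses the scope of the results. The theorems are proved in the appendix.

\section{Theory}

\subsection{Setting and notations}

A population of $N$ individuals has integer degrees $d_i\ge1$. The first stage is an arbitrary fixed set $M$ of $m$ individuals, $1\le m<N$. The second stage includes each individual independently (Poisson sampling) with probability
\[
\pi_i=\theta d_i\le1,
\]
where $\theta>0$ is unknown. In the notation of \cite{BWWF}, $m=S_1$ and $\theta=\alpha_2/z$, where $\alpha_2$ is the expected sampling fraction and $z$ the mean degree. We call a choice of population, list and $\theta$ a \emph{scenario}.

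An estimator is a function of $m$ and of the unordered collection of degrees and list memberships of the sampled individuals. Let $R\subseteq M$ be the set of recaptured individuals, and let $U$ be the sum of $1/d_i$ over sampled individuals outside $M$. Then $U$ is independent of $R$, and $\E U=\theta(N-m)$. The estimator of \cite{BWWF} is
\[
\hat N_{adj}=m+\frac{mU}{\sum_{i\in R}1/d_i}.
\]
An estimator is \emph{range-respecting} if $\hat N\ge m$ always. We measure its bias relative to the unknown part of the population,
\[
b(\hat N)=\frac{\E\hat N-N}{N-m}.
\]
Randomization cannot help, since a randomized estimator has the same bias as its conditional mean given the data.

Define the \emph{baseline} and \emph{effective} numbers of recaptures by
\[
\mu=m\theta,\qquad \rho=\frac{m^2}{\sum_{i\in M}1/\pi_i}.
\]
The ratio $\rho/\mu$ is the harmonic mean degree on the list, and $\mu\le\rho\le m$. The denominator of $\hat N_{adj}$ has mean $\mu$ and relative variance $1/\rho-1/m$, so the usual delta-method approximation to $b(\hat N_{adj})$ is $1/\rho-1/m$. For $\lambda,r>0$ put
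\[
B(\hat N;\lambda,r)=\sup\{|b(\hat N)|:\ \mu\ge\lambda,\ \rho\ge r\},\qquad
B^*(\lambda,r)=\inf_{\hat N}B(\hat N;\lambda,r).
\]
The supremum is over scenarios of all sizes, and the infimum is over range-respecting estimators.

A first weighted version of Chapman's estimator is
\begin{equation}\label{NC}
\hat N_C=m+U\,(m+1)\int_0^1\prod_{i\in R}\Big(1-\frac t{d_i}\Big)\,dt .
\end{equation}

\begin{proposition}\label{exact}
$\hat N_C$ is range-respecting, and in every scenario $b(\hat N_C)=-(1-\theta)^{m+1}$. In particular $|b(\hat N_C)|\le e^{-\mu}$.
\end{proposition}

\begin{proof}
The factors in \eqref{NC} are nonnegative, and their product has mean $\prod_{i\in M}(1-t\pi_i/d_i)=(1-t\theta)^m$. Integrate, and multiply by $(m+1)\E U$.
\end{proof}

When both sampling fractions and the mean degree are fixed, $\mu$ is proportional to $N$ and this bias is exponentially small in $N$. When the typical degree is large, however, $\mu$ can be small although $\rho$ is large. Then $\hat N_C$ is badly biased, and one would like to have $\rho$ in place of $\mu$ in the exponent. We show next that this is impossible.

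\subsection{Lower bounds on the bias}

Let
\[
T_k(x)=\sum_{j=0}^k\frac{(-x)^j}{j!}.
\]
For odd $k$ this polynomial has a single positive zero $x_k$, and $x_1<x_3<\cdots\to\infty$ (lemma \ref{zeros}). For $\lambda>0$ define
\[
k=k(\lambda)=\min\{k\text{ odd}:\lambda\le x_k\},\qquad C(\lambda)=\max_{x\ge\lambda}x^kT_k(x).
\]
We have $C(\lambda)>0$ if $\lambda<x_k$, and $C(x_k)=0$.

An informal argument shows why these zeros appear. Suppose that nearly everyone on the list has a very large degree, so that their contribution $x$ to $\mu$ is observed almost exactly. The remaining few have degree one, and the number $K$ of them recaptured is Poisson with a small mean $\nu$. Then $\mu=x+\nu$ and $\rho\approx x^2/\nu$, and we need to estimate $1/\mu$. An unbiased estimate $f(K)$ must satisfy $\sum_nf(n)\nu^n/n!=e^\nu/(x+\nu)$, that is,
\[
f(n)=(-1)^n\,n!\,x^{-n-1}T_n(x).
\]
This first becomes negative at the least odd $k$ with $x<x_k$. A range-respecting estimator must depart from it, and the event $K=k$ has probability of order $\rho^{-k}$.

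\begin{theorem}\label{lower}
Fix $\lambda>0$ and let $k=k(\lambda)$.

(a) If $\lambda<x_k$, then $\liminf_{r\to\infty}r^kB^*(\lambda,r)>0$, and every range-respecting estimator satisfies
\[
\limsup_{r\to\infty}\ r^kB(\hat N;\lambda,r)\ge C(\lambda).
\]

(b) If $\lambda=x_k$, then $\liminf_{r\to\infty}r^{k+1/2}B^*(\lambda,r)>0$.
\end{theorem}

\noindent The proof is in section 5.2.

\begin{remark}
The bounds on $B^*$ allow a different estimator for each $r$. The constant $C(\lambda)$ refers to a single estimator used for all $r$. For $\lambda\le1/2$ it equals $1/4$, and for $1/2\le\lambda<1$ it equals $\lambda(1-\lambda)$. So if $\mu$ may be as small as $1/2$, a quarter of the first-order bias $1/\rho$ of $\hat N_{adj}$ survives every range-respecting correction.
\end{remark}

\subsection{An estimator that attains the bounds}

We improve \eqref{NC} by integrating beyond the smallest degrees, even though some factors then become negative. Choose an integer $J\ge1$ and a lower bound $\lambda_0>0$ for $\mu$. Let $a$ be the $J$th smallest degree among the recaptured, counted with multiplicity, and put $a=1$ if $|R|<J$. Define
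\begin{equation}\label{NJ}
\hat N_J=m+U\left[(m+1)\int_0^a\prod_{i\in R}\Big(1-\frac t{d_i}\Big)\,dt\right]_0^{4m/\lambda_0},
\end{equation}
where $[y]_0^c=\min(c,\max(0,y))$. If all degrees are equal, $|R|\ge J$ and the cap is not reached, this is exactly Chapman's estimator.

\begin{theorem}\label{upper}
Fix $\lambda\ge\lambda_0>0$ and $J>k=k(\lambda)$. As $\rho\to\infty$, uniformly over scenarios with $\mu\ge\lambda$,
\begin{align*}
&\text{(a)}\qquad |b(\hat N_J)|\le C(\lambda)\rho^{-k}+O(\rho^{-k-1/2}),\\
&\text{(b)}\qquad \frac{\E(\hat N_J-N)^2}{(N-m)^2}\le(1+o(1))\Big(\frac1\rho+\frac1{\rho'}\Big),
\quad\text{where }\rho'=\frac{(N-m)^2}{\sum_{i\notin M}1/\pi_i}.
\end{align*}
\end{theorem}

\noindent The proof is in section 5.3.

\medskip
Theorems \ref{lower} and \ref{upper} together give the order of $B^*(\lambda,r)$ for every fixed $\lambda$ (table 1). They also give the exact value
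\[
\min_{\hat N}\ \limsup_{r\to\infty}\ r^kB(\hat N;\lambda,r)=\max_{x\ge\lambda}\ x^k\sum_{j=0}^k\frac{(-x)^j}{j!},
\]
where the minimum is over range-respecting estimators. A single $\hat N_J$ attains it for all $\lambda\ge\lambda_0$ with $k(\lambda)<J$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$\lambda$ & $(0,1)$ & $1$ & $(1,x_3)$ & $x_3$ & $(x_3,x_5)$ & $x_5$ & $(x_5,x_7)$\\
\hline
$B^*(\lambda,r)$ & $r^{-1}$ & $r^{-3/2}$ & $r^{-3}$ & $r^{-7/2}$ & $r^{-5}$ & $r^{-11/2}$ & $r^{-7}$\\
\hline
\end{tabular}
\caption{Order of the least worst-case bias as $r\to\infty$. Here $x_3\approx1.596$, $x_5\approx2.181$ and $x_7\approx2.759$.}
\end{table}

\begin{remark}
The quantity $1/\rho+1/\rho'$ in (b) is the delta-method relative variance of $\hat N_{adj}$ without the finite population corrections.
\end{remark}

The last result lets $\lambda$ grow with $r$, and holds for finite values of both.

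\begin{theorem}\label{uniform}
There are absolute constants $c_1,c_2>0$ such that, for all $r\ge\lambda\ge1$,
\[
\Big(\frac{\lambda}{2r}\Big)^{c_1\lambda}\le B^*(\lambda,r)\le\Big(\frac{\lambda}{2r}\Big)^{c_2\lambda}.
\]
\end{theorem}

\noindent The proof is in section 5.4.

\begin{remark}
Thus $\log(1/B^*)$ is of order $\lambda\log(2r/\lambda)$. A guarantee of Chapman's type, $B^*\le e^{-cr}$ with a fixed $c>0$, holds on a family of such pairs $(\lambda,r)$ if and only if $r/\lambda$ is bounded on it.
\end{remark}

\section{Evaluation at the sample sizes of the Uganda study}

Values of $\mu$ on both sides of the first threshold arise at realistic sample sizes. In one experiment of \cite{BWWF}, five age groups of a Ugandan population with $N=2402$ served in turn as the list, and the second stage had $300$ respondents. The mean degree of the RDS recruits was $12.1$. For illustration we take the population mean degree to be $z=10$, so that $\theta=300/(2402z)\approx0.0125$. Table 2 is calculated from these figures under our model. It is not an analysis of the survey data.

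\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Age group & 0--19 & 20--29 & 30--39 & 40--49 & 50+\\
\hline
$m$ & 47 & 484 & 660 & 496 & 714\\
$\mu$ & 0.6 & 6.0 & 8.2 & 6.2 & 8.9\\
$b(\hat N_C)$ & $-55\%$ & $-0.23\%$ & $-0.025\%$ & $-0.19\%$ & $-0.013\%$\\
\hline
\end{tabular}
\caption{Baseline number of recaptures, and the bias given by proposition \ref{exact}, assuming $z=10$.}
\end{table}

For the four large lists $\hat N_C$ is already nearly unbiased, whatever the degrees of their members. The smallest list has $\mu<1$. This is the range in which, by theorem \ref{lower}, even a large effective number of recaptures would not allow the first-order bias to be removed in the worst case. The overestimate actually observed for that group was attributed in \cite{BWWF} largely to under-recruitment, which lies outside our model.

\section{Discussion}

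With equal catchability, one number controls both the variance of a capture-recapture estimate and the bias that remains after correction. With an arbitrary list and unequal catchability, two numbers are needed. The variance depends on the harmonic mean catchability on the list. The attainable order of the bias depends also on the smallest catchability that is possible, because a few people of degree one may be on the list and absent from the sample.

The staircase is caused by the requirement $\hat N\ge m$. If that is dropped, any fixed power of $1/\rho$ can be achieved for every $\lambda>0$ (remark \ref{signed}), at the cost of sometimes reporting fewer people than are on the list. The lower bounds apply a fortiori under the stronger requirement that $\hat N$ be at least the number of distinct people in the two stages. Our estimators are not guaranteed to meet that requirement.

There are three limitations. First, the inclusions are independent and exactly proportional to correctly reported degrees. We have not treated fixed-size samples or the dependence created by peer recruitment, and our estimators do not correct errors in the sampling model. Second, the lower bounds are worst-case statements. They use large populations with two degree values and a small sampling fraction. Third, we have not found the leading constant at the points $\lambda=x_k$, or for estimators tuned to $r$.

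\section{Appendix}

We use the standard inequality $l!\ge((l+1)/e)^l$ several times.

\subsection{Two lemmas on polynomials}

\begin{lemma}\label{zeros}
For even $k$, $T_k>0$ on $[0,\infty)$. For odd $k$, $T_k$ is strictly decreasing on $[0,\infty)$, and its unique positive zero satisfies $(k+2)/4<x_k<x_{k+2}$.
\end{lemma}

\begin{proof}
For even $k$ and $x\ge0$, Taylor's theorem gives $T_k(x)\ge e^{-x}$. For odd $k$ it follows from $T_k'=-T_{k-1}$ that $T_k$ decreases strictly, from $1$ to $-\infty$. Pairing consecutive terms gives $T_k(k)\le0$, so $x_k\le k$ and
\[
T_{k+2}(x_k)=\frac{x_k^{k+1}}{(k+1)!}\Big(1-\frac{x_k}{k+2}\Big)>0 .
\]
Finally let $l=k+1\ge2$ and $x=(l+1)/4\le3l/8$. Then
\[
T_k(x)\ge e^{-x}-x^l/l!\ge e^{-3l/8}-(e/4)^l>0,
\]
since $e^{-3/8}>0.68>e/4$.
\end{proof}

For $\delta=(\delta_1,\dots,\delta_n)$ define
\[
\Gamma(\delta)=\int_0^\infty e^{-s}\prod_{i=1}^n(1-s\delta_i)\,ds .
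\]
This function is symmetric and affine in each argument, and an argument equal to zero may be deleted. We write $\Gamma^{(i)}$ and $\Gamma^{(ij)}$ for its values with the indicated arguments deleted. Integration by parts and the binomial theorem give, respectively,
\begin{equation}\label{gamma}
\Gamma=1-\sum_i\delta_i\Gamma^{(i)},\qquad \Gamma(1/x,\dots,1/x)=n!\,(-x)^{-n}T_n(x).
\end{equation}
Part (ii) of the next lemma is the reason why lists with two degree values are the worst case.

\begin{lemma}\label{extremal}
Let $\lambda>0$ and $k=k(\lambda)$, and let all arguments of $\Gamma$ lie in $[0,1/\lambda]$.

(i) There is $\gamma_0=\gamma_0(\lambda)>0$ such that $\Gamma\ge\gamma_0$ when $n<k$. Also $\Gamma\le1$ when $n\le k$.

(ii) When $n=k$, we have $-\Gamma(\delta)\le k!\,C(\lambda)\prod_i\delta_i^2$.
\end{lemma}

\begin{proof}
(i) The minimum over the cube is attained at a vertex. By \eqref{gamma} the vertex values are $j!(-\lambda)^{-j}T_j(\lambda)$ with $j\le n<k$. They are positive by lemma \ref{zeros}, because $\lambda>x_j$ for odd $j<k$. The first identity in \eqref{gamma} now gives $\Gamma\le1$ for $n\le k$.

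(ii) We may assume that $\Gamma$ is negative somewhere. By (i) the compact set $\{\Gamma\le0\}$ avoids the faces $\delta_i=0$. Hence $\Phi=-\Gamma/\prod_i\delta_i^2$ attains a positive maximum. On the diagonal, $\Phi(1/x,\dots,1/x)=k!\,x^kT_k(x)$, so it suffices to show that a maximizer has equal coordinates.

Suppose that one does not, so that $k\ge3$. Write $\gamma=-\Gamma>0$ at this point. Since $\delta_i\partial_i\Gamma=\Gamma-\Gamma^{(i)}$, we have
\[
\delta_i\,\partial_i\log\Phi=\Gamma^{(i)}/\gamma-1 .
\]
Therefore $\Gamma^{(i)}\ge\gamma$ for all $i$, with equality if $\delta_i<1/\lambda$. Let $I$ be the set of indices at which $\delta_i$ is largest. Then $\Gamma^{(j)}=\gamma$ for $j\notin I$, and by symmetry $\Gamma^{(i)}$ has a common value $\beta\ge\gamma$ for $i\in I$.

Take $i\in I$ and $j\notin I$, and replace the two arguments $\delta_i,\delta_j$ by a single argument $t$. The resulting affine function equals $\beta$ at $t=\delta_j$ and $\gamma$ at $t=\delta_i>\delta_j$. It is thus nonincreasing, and its value at $t=0$ satisfies $\Gamma^{(ij)}\ge\beta$.

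Put $u=\sum_{i\in I}\delta_i$ and $v=\sum_{j\notin I}\delta_j$. Apply the first identity in \eqref{gamma} to $\Gamma$, to $\Gamma^{(j)}$ and to $\Gamma^{(i)}$, using (i) to discard terms in the last two cases. This gives
\[
1=u\beta+(v-1)\gamma,\qquad \gamma\le1-u\beta,\qquad \beta\le1-v\beta .
\]
The first two relations imply $v\ge2$. The first and third then imply $(1+v)\beta\le1\le(u+v-1)\beta$, so $u\ge2$. But lemma \ref{zeros} gives $u+v\le k/\lambda<k/x_{k-2}<4$, a contradiction.
\end{proof}

\subsection{The lower bounds}

\begin{lemma}\label{poisson}
Let $\hat N$ be range-respecting and let $D\ge2$ be an integer. There is a function $f:\{0,1,\dots\}^2\to[0,\infty]$ with the following property. Suppose that
\[
y\ge\lambda,\qquad\nu>0,\qquad 0<r\le\frac{(y+\nu)^2}{\nu+y/D},\qquad B(\hat N;\lambda,r)<\infty,
\]
and let $K,K'$ be independent Poisson variables with means $\nu$ and $Dy$. Then
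\[
\big|(y+\nu)\,\E f(K,K')-1\big|\le B(\hat N;\lambda,r).
\]
\end{lemma}

\begin{proof}
Consider populations with three types of individual: listed with degree $1$, listed with degree $D$, and unlisted with degree $D$. On these, $(\hat N-m)/m$ is a nonnegative function $f_m$ of the three sample counts. By a diagonal argument, $f_m$ converges pointwise in $[0,\infty]$ to some $f_\infty$ along a subsequence. Define $f(n,n')=\E f_\infty(n,n',K'')$, where $K''$ is Poisson with mean $D$. This function does not depend on $y$ or $\nu$.

Given $y$ and $\nu$, put $\mu=y+\nu$ and $\theta=\mu/m$, with $m$ large. Let $m_1=\lfloor m\nu/\mu\rfloor$ listed individuals have degree $1$, and let $N-m=\lceil m/\mu\rceil$. Then
\[
\rho=\frac{\mu m}{m_1+(m-m_1)/D}\ge\frac{\mu^2}{\nu+y/D}\ge r ,
\]
so
\begin{equation}\label{prelimit}
\Big|\frac{m}{\lceil m/\mu\rceil}\,\E f_m-1\Big|\le B(\hat N;\lambda,r).
\end{equation}
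As $m\to\infty$, the three counts converge in law to independent Poisson variables with means $\nu$, $Dy$ and $D$.

It remains to pass to the limit in $\E f_m$. Replacing $\theta$ by $2\theta$ doubles $\mu$ and $\rho$, so the mean of $f_m$ under $2\theta$ is bounded in $m$. Consider an outcome in which $n$ individuals are sampled. Its probability under $\theta$ is at most $2^{-n}(1-2\theta D)^{-N}$ times its probability under $2\theta$, and $(1-2\theta D)^{-N}$ is bounded in $m$. Outcomes with more than $n$ sampled individuals therefore contribute $O(2^{-n})$ to $\E f_m$, uniformly in large $m$. Hence $\E f_m\to\E f(K,K')$ along the subsequence, and the lemma follows from \eqref{prelimit}.
\end{proof}

\begin{lemma}\label{difference}
Let $\hat N$ be range-respecting, $k$ any odd positive integer, $D\ge2$ an integer, and $\nu_0,\dots,\nu_k$ distinct points of $(0,h]$. There is a function
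\[
\psi(y)=e^{-Dy}\sum_{n\ge0}g_ny^n,\qquad g_n\in[0,\infty],
\]
with the following property. Suppose that $y\ge\lambda$ and that, for each $j$, we have $0<r_j\le(y+\nu_j)^2/(\nu_j+y/D)$ and $B(\hat N;\lambda,r_j)<\infty$. Then, for some $\xi\in(0,h]$,
\begin{equation}\label{key}
\Big|\psi(y)+\frac{e^\xi\,T_k(y+\xi)}{(y+\xi)^{k+1}}\Big|\le\frac{e^h}{y}\sum_{j=0}^k\frac{B(\hat N;\lambda,r_j)}{\prod_{l\ne j}|\nu_j-\nu_l|}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\mathcal Dg=\sum_jg(\nu_j)/\prod_{l\ne j}(\nu_j-\nu_l)$ for the $k$th divided difference. For smooth $g$ it equals $g^{(k)}(\xi)/k!$ at some $\xi$ between the nodes. In particular $\mathcal D(\nu^n)\ge0$ for every $n\ge0$. With $f$ from lemma \ref{poisson}, let
\[
F(\nu)=e^\nu\,\E f(K,K')=e^{-Dy}\sum_{n,n'}f(n,n')\frac{\nu^n}{n!}\frac{(Dy)^{n'}}{n'!},\qquad \varphi(\nu)=\frac{e^\nu}{y+\nu}.
\]
Lemma \ref{poisson} gives $|F(\nu_j)-\varphi(\nu_j)|\le B(\hat N;\lambda,r_j)e^h/y$. The series therefore converges at every node, and $\mathcal D$ may be applied term by term. This gives $\mathcal DF=\psi(y)$ with
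\[
g_{n'}=\frac{D^{n'}}{n'!}\sum_n\frac{f(n,n')\,\mathcal D(\nu^n)}{n!}\ge0 .
\]
By Leibniz's rule, $\varphi^{(k)}(\xi)/k!=-e^\xi(y+\xi)^{-k-1}T_k(y+\xi)$. Bounding $|\mathcal D(F-\varphi)|$ term by term proves \eqref{key}.
\end{proof}

One choice of parameters will be used three times. For $r\ge\lambda$ take
\[
h=\frac{\lambda^2}{2r},\qquad D=\Big\lceil\frac{2r}\lambda\Big\rceil,\qquad \nu_j=\frac{(j+1)h}{k+1},\qquad r_j=r .
\]
This is allowed for every $y\ge\lambda$, because $h/y^2+1/(Dy)\le1/r$. For these nodes,
\[
\sum_j\prod_{l\ne j}|\nu_j-\nu_l|^{-1}=\frac{(2(k+1)/h)^k}{k!}\le\Big(\frac{2e}h\Big)^k .
\]
So, whenever $B(\hat N;\lambda,r)$ is finite, for each $y\ge\lambda$ there is $\xi\in(0,h]$ with
\begin{equation}\label{key2}
\Big|\psi(y)+\frac{e^\xi\,T_k(y+\xi)}{(y+\xi)^{k+1}}\Big|\le\frac{e^h}{y}\Big(\frac{4er}{\lambda^2}\Big)^kB(\hat N;\lambda,r).
\end{equation}

\begin{proof}[Proof of theorem \ref{lower}]
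(a) Take $y=\lambda$ in \eqref{key2}. We have $\psi\ge0$ and $T_k(\lambda)>0$, and $h\to0$ as $r\to\infty$. Hence the left side is bounded away from zero for large $r$, uniformly over estimators. This proves the claim about $B^*$.

Now suppose that one estimator has $B(\hat N;\lambda,r)\le C'r^{-k}$ for all large $r$. Fix $x\ge\lambda$ and $\varepsilon\in(0,1)$. For small $h$, apply lemma \ref{difference} with $y=x$, $\nu_j=h\varepsilon^j$ and $r_j=x^2/\nu_j$. These $r_j$ are allowed when $D$ is large enough. Using $\psi\ge0$ and letting $h\to0$, we obtain
\[
\frac{T_k(x)}{x^{k+1}}\le\frac{C'}{x^{2k+1}}\sum_{j=0}^k\ \prod_{l\ne j}\frac1{|1-\varepsilon^{l-j}|}.
\]
As $\varepsilon\to0$, the term $j=0$ tends to $1$ and the others tend to $0$. Thus $C'\ge x^kT_k(x)$ for every $x\ge\lambda$.

(b) Suppose that, along a sequence $r\to\infty$, there are range-respecting estimators with $B(\hat N;\lambda,r)=o(r^{-k-1/2})$. Put $\tau=r^{-1/2}$ and $y_j=\lambda(1+\tau)^j$ for $j=0,1,2$. At these points the right side of \eqref{key2} is $o(\tau)$, and so is $\xi$. Since $T_k(\lambda)=0$ and $T_k'=-T_{k-1}$, it follows that
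\[
\psi(y_j)/\tau\to j\kappa,\qquad \kappa=\lambda^{-k}T_{k-1}(\lambda)>0 .
\]
The coefficients $g_n$ are nonnegative and $y_1^2=y_0y_2$. The Cauchy-Schwarz inequality therefore gives
\[
\psi(y_1)^2\le e^{D(y_0+y_2-2y_1)}\psi(y_0)\psi(y_2).
\]
The exponent equals $D\lambda\tau^2\le3$. Dividing by $\tau^2$ and taking the limit yields $\kappa^2\le0$, a contradiction.
\end{proof}

\subsection{The upper bounds}

We use the following consequence of Bennett's inequality \cite{Bennett}.

\begin{lemma}[Bennett]\label{bennett}
Let $X$ be a sum of independent centred random variables, each at most $\beta$ in absolute value, with $\Var X\le v$. Then $\PP(|X|\ge t)\le2\,(ev/(\beta t))^{t/\beta}$ for all $t>0$.
\end{lemma}

Consider a scenario with $\mu\ge\lambda\ge\lambda_0$. For $i\in M$ put $\delta_i=1/(\mu d_i)$. Then
\begin{equation}\label{moments}
\delta_i\le\frac1\lambda,\qquad \pi_i\delta_i=\frac1m,\qquad \sum_{i\in M}\pi_i\delta_i^2=\frac1\rho .
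\end{equation}
Define
\[
P(s)=\prod_{i\in R}(1-s\delta_i),\qquad G_L=\frac{m+1}m\int_0^LP(s)\,ds,
\]
and put $A=\mu a$, $G=G_A$ and $\bar G=[G]_0^{4\mu/\lambda_0}$. Substituting $s=\mu t$ in \eqref{NJ} gives $\hat N_J-m=\bar GU/\theta$. Hence
\[
b(\hat N_J)=\E\bar G-1 .
\]
The upper cap on $\bar G$ lies between $4$ and $4\rho/\lambda_0$.

We compare the random cutoff $A$ with a deterministic cutoff $L$. Call $i\in M$ \emph{heavy} if $\delta_i>1/L$, and \emph{light} otherwise. Let $Z$ be the number of heavy members of $R$, and let $W$ be the sum of $\delta_i$ over the light members of $R$.

\begin{lemma}\label{tools}
Let $0<L\le\rho$.

(i) $|\E G_L-1|\le e^{-L}$ and $\E G_L^2\le16$.

(ii) $\PP(Z\ge j)\le(L^2/\rho)^j/j!$ for every integer $j\ge1$.

(iii) $1-L/\rho\le\E W\le1$, $\Var W\le1/\rho$, and $\PP(|W-\E W|\ge t)\le2(eL/(\rho t))^{tL}$.

(iv) If $WL\ge J$, then
\[
|P(s)|\le(1+s/\lambda)^{J-1}e^{-s(W-(J-1)/L)}\qquad(0\le s\le A).
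\]
If in addition $Z<J$, then $A\ge L$.
\end{lemma}

\begin{proof}
(i) By \eqref{moments}, $\E P(s)=(1-s/m)^m$. So $\E G_L=1-(1-L/m)^{m+1}$, and here $L\le\rho\le m$. For $s\le\rho$ we also have
\[
\E P(s)^2=\prod_{i\in M}(1-2s\pi_i\delta_i+s^2\pi_i\delta_i^2)\le e^{-2s+s^2/\rho}\le e^{-s}.
\]
Minkowski's inequality gives $(\E G_L^2)^{1/2}\le2\int_0^\infty e^{-s/2}ds=4$.

(ii) By \eqref{moments}, the sum of $\pi_i$ over heavy individuals is at most $L^2/\rho$. Take a union bound over sets of $j$ heavy individuals.

(iii) The sum of $\pi_i\delta_i$ over $M$ is $1$, and its heavy part is at most $L/\rho$. The remaining claims follow from \eqref{moments} and lemma \ref{bennett}.

(iv) We have $|R|\ge WL\ge J$, so $1/A$ is the $J$th largest $\delta_i$ in $R$. Set aside the $J-1$ largest. Each of these contributes a factor of absolute value at most $1+s/\lambda$. For $s\le A$ every other factor lies in $[0,e^{-s\delta_i}]$, and the other $\delta_i$ sum to at least $W-(J-1)/L$. If $Z<J$, the $J$th largest is light, so $A\ge L$.
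\end{proof}

\begin{proof}[Proof of theorem \ref{upper}]
Implied constants depend only on $\lambda$, $\lambda_0$ and $J$, and $\rho$ is large. We call a quantity \emph{negligible} if it is $O(\rho^{-n})$ for every fixed $n$. Take
\[
L=\log^2\rho,\qquad \mathcal E=\{|W-1|\le2/\log\rho\},\qquad \mathcal F=\mathcal E\cap\{Z\le k\}.
\]

\emph{Step 1: reduction to the effect of truncation.} Lemma \ref{tools}(iii) with $t=1/\log\rho$ shows that $\PP(\mathcal E^c)$ is negligible. So are $\E[\bar G;\mathcal E^c]$, by the cap, and $\E[|G_L|;\mathcal E^c]$, by lemma \ref{tools}(i) and the Cauchy-Schwarz inequality.

On $\mathcal E$, lemma \ref{tools}(iv) gives
\begin{equation}\label{envelope}
|P(s)|\le(1+s/\lambda)^{J}e^{-s/2}\qquad(0\le s\le A).
\end{equation}
Thus $|\bar G|\le|G|=O(1)$ on $\mathcal E$. Light factors lie in $[0,1]$ for $s\le L$, so we always have $|G_L|\le2L(1+L/\lambda)^Z$. By lemma \ref{tools}(ii),
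\[
\E\big[|\bar G|+|G_L|;\ \mathcal E,\ Z>k\big]\le O(L)\sum_{j>k}\frac1{j!}\Big(\frac{(1+L/\lambda)L^2}{\rho}\Big)^j=o(\rho^{-k-1/2}).
\]
On $\mathcal F$ we have $Z<J$, so $A\ge L$, and $G-G_L$ is negligible by \eqref{envelope}. Finally $\E G_L-1$ is negligible. Together these bounds give
\begin{equation}\label{reduction}
b(\hat N_J)=\E[\bar G-G;\ \mathcal F]+o(\rho^{-k-1/2}).
\end{equation}

\emph{Step 2: removing the light factors.} Let $Q$ be the sum of $\delta_i^2$ over the light members of $R$. Then $Q\le W/L$ and $\E Q\le1/\rho$. Replace the light factors by exponentials one at a time, using $0\le e^{-x}-(1-x)\le x^2/2$. On $\mathcal E$, for $s\le L$, this gives
\[
\Big|\prod_{i\in R\text{ light}}(1-s\delta_i)-e^{-s}\Big|\le\frac{s^2Q}2e^{-s(W-1/L)}+|e^{-sW}-e^{-s}|\le\big(s^2Q+s|W-1|\big)e^{-s/2}.
\]
On $\mathcal F$ the product of the heavy factors is at most $(1+s/\lambda)^k$ in absolute value. Let $\Gamma$ be evaluated at the $Z$ heavy values $\delta_i$, $i\in R$. We integrate the last bound against the heavy factors, noting that $1/m\le1/\rho$ and that the integrals beyond $L$ are negligible. For a constant $C_0$ we obtain
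\begin{equation}\label{Delta}
|G-\Gamma|\le\Delta:=C_0\big(|W-1|+Q+1/\rho\big)\quad\text{on }\mathcal F .
\end{equation}
The variable $\Delta$ depends only on the light individuals. It is $O(1/\log\rho)$ on $\mathcal E$, and $\E\Delta=O(\rho^{-1/2})$ by lemma \ref{tools}(iii).

\emph{Step 3: the effect of truncation.} On $\mathcal F$, lemma \ref{extremal}(i) and \eqref{Delta} give $G\le1+o(1)<4$. Hence $\bar G-G=\max(0,-G)$ there.

If $G<0$ on $\mathcal F$, then $\Gamma<\Delta<\gamma_0/2$, which forces $Z=k$. On $[0,1/\lambda]^k$ the function $\Gamma$ is Lipschitz, and it is at least $\gamma_0$ on the faces $\delta_i=0$. So all $k$ heavy values are at least a constant $c=c(\lambda)>0$. By lemma \ref{extremal}(ii) and \eqref{Delta},
\[
0\le(\bar G-G)\mathbf 1_{\mathcal F}\le\big(k!\,C(\lambda)+c^{-2k}\Delta\big)\sum_{I}\prod_{i\in I}\delta_i^2\,\mathbf 1_{\{i\in R\}},
\]
where $I$ ranges over the sets of $k$ heavy individuals. The sum is independent of $\Delta$, and by \eqref{moments} its mean is at most $\rho^{-k}/k!$. Taking expectations and using \eqref{reduction} proves (a).

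\emph{Step 4: the mean squared error.} Uniformly for $s\le L$,
\[
\Var P(s)=\prod_{i\in M}\Big(\big(1-\tfrac sm\big)^2+s^2\pi_i(1-\pi_i)\delta_i^2\Big)-\big(1-\tfrac sm\big)^{2m}\le(1+o(1))\frac{s^2e^{-2s}}\rho .
\]
Since $\int_0^\infty se^{-s}ds=1$, Minkowski's inequality gives $\Var G_L\le(1+o(1))/\rho$. We always have $|\bar G-1|\le|G-1|$, and $G-G_L$ is negligible on $\mathcal F$. The bounds of step 1 on $\bar G$, $\PP(\mathcal E^c)$ and $\PP(Z>k)$ give $\E[(\bar G-1)^2;\mathcal F^c]=o(1/\rho)$. Therefore $\E(\bar G-1)^2\le(1+o(1))/\rho$.

The variable $V=U/(\theta(N-m))$ is independent of $\bar G$, with mean $1$ and variance at most $1/\rho'$. The left side of (b) equals
\[
\E(\bar GV-1)^2=\E(\bar G-1)^2+\E\bar G^2\,\Var V ,
\]
which proves (b).
\end{proof}

\begin{remark}\label{signed}
Fix any $\lambda>0$ and $J\ge2$, and truncate in \eqref{NJ} to $[-C'm,C'm]$, where $C'$ is a large constant depending on $\lambda$ and $J$. This estimator is not range-respecting. By \eqref{envelope} the truncation has no effect on $\mathcal E$. Step 1, with $J-1$ in place of $k$, then shows that the bias is $o(\rho^{-J+1/2})$, uniformly for $\mu\ge\lambda$.
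\end{remark}

\subsection{Bounds for all $r\ge\lambda\ge1$}

\begin{proof}[Proof of theorem \ref{uniform}]
\emph{Lower bound.} Choose an odd $k\in[9\lambda,11\lambda]$ and put $l=k+1$. For $0\le w\le3\lambda/2$ we have $w\le l/6$, so $e^ww^l/l!\le(e^{7/6}/6)^l\le1/2$. Hence $T_k(w)\ge e^{-w}/2$. Apply \eqref{key2} with $y=\lambda$, using $\psi\ge0$ and $\xi\le h\le\lambda/2$. Every range-respecting estimator then satisfies
\[
B(\hat N;\lambda,r)\ge\frac13e^{-2\lambda}\Big(\frac{\lambda}{6er}\Big)^k .
\]
Since $\lambda\ge1$ and $\lambda/(2r)\le1/2$, this is at least $(\lambda/(2r))^{c_1\lambda}$ for an absolute constant $c_1$.

\emph{Upper bound.} Let $q_0$ be a large absolute constant. We treat three cases and take the smallest of the resulting values of $c_2$.

If $r/\lambda\le q_0$, proposition \ref{exact} gives $B^*(\lambda,r)\le e^{-\lambda}$. This suffices, with $c_2=1/\log(2q_0)$.

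If $r/\lambda>q_0$ and $\lambda\le32$, theorem \ref{upper} gives $B^*(\lambda,r)\le B^*(1,r)\le1/r\le(\lambda/(2r))^{\lambda/64}$.

If $r/\lambda>q_0$ and $\lambda>32$, use $\hat N_J$ with $J=\lceil\lambda/8\rceil$ and $\lambda_0=\lambda$. In a scenario with $\mu\ge\lambda$ and $\rho\ge r$, put
\[
q=\rho/\lambda>q_0,\qquad L=\lambda\log q,\qquad \mathcal F=\{Z<J,\ |W-1|\le1/4\}.
\]
Then $\lambda\le L\le\rho/8$. Lemma \ref{tools}(ii), and (iii) with $t=1/8$, give
\[
\PP(\mathcal F^c)\le\Big(\frac{8e\log^2q}{q}\Big)^J+2\Big(\frac{8e\log q}{q}\Big)^{L/8}\le3q^{-\lambda/16}.
\]
On $\mathcal F$, lemma \ref{tools}(iv) gives $A\ge L$ and
\[
|P(s)|\le e^{s/8}e^{-s(3/4-1/8)}=e^{-s/2}\qquad(0\le s\le A).
\]
Hence $G\le4$ and $|G-G_L|\le4e^{-L/2}$ on $\mathcal F$.

On $\mathcal F$ we also have $\sum_{i\in R}\delta_i\le W+Z/\lambda\le2$. For $s\le\lambda$ all factors of $P(s)$ lie in $[0,1]$, so $P(s)\ge\max(0,1-2s)$. It follows that $\int_0^AP(s)\,ds\ge1/4-2e^{-\lambda/2}>0$. Thus $\bar G=G$ on $\mathcal F$, while $0\le\bar G\le4q$ always. By lemma \ref{tools}(i) and the Cauchy-Schwarz inequality,
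\[
|b(\hat N_J)|\le e^{-L}+4e^{-L/2}+4q\,\PP(\mathcal F^c)+4\,\PP(\mathcal F^c)^{1/2}\le24\,q^{-\lambda/32}\le(2q)^{-\lambda/64}.
\]
Since $q\ge r/\lambda$, the proof is complete.
\end{proof}

\end{document}
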